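# Deterministic Explainable Clustering: $1+H_{k-1}$ for $k$-Medians and $O(k\log\log k)$ for $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is easy to explain when its $k$ clusters are the leaves of a decision tree that tests one feature at a time. Dasgupta, Frost, Moshkovitz and Rashtchian gave a deterministic algorithm that converts any clustering into such a tree, losing a factor of $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means. Later work obtained a logarithmic factor for $k$-medians by choosing cuts at random. Is the randomness needed? We show that it is not. We give a deterministic polynomial-time algorithm that loses a factor of at most $1+H_{k-1}$ for $k$-medians in every dimension, which is optimal up to lower-order terms. A variant loses $(1+\varepsilon)\ln k+O(1)$ and matches the running time of the original algorithm up to logarithmic factors. Both algorithms choose the cuts in reverse order, ending at the root. For $k$-means, we improve the deterministic guarantee from $O(k\log k)$ to $O(k\log\log k)$.

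## 1 Introduction

The cluster that $k$-medians or $k$-means assigns to a point can depend on all of its features. Dasgupta, Frost, Moshkovitz and Rashtchian [3] proposed to describe clusters by a *threshold tree*, a binary tree with $k$ leaves whose internal nodes each compare one feature with a threshold. The path to a leaf then explains membership in its cluster.

Their main theorem concerns Iterative Mistake Minimization (IMM), a deterministic algorithm that runs in time $O(kdn\log n)$ on $n$ points in $\mathbb R^d$. Given $k$ reference centers, it builds a tree of some depth $h\le k-1$. The cost grows by a factor of at most $2h+1$ for $k$-medians and $8hk+2$ for $k$-means.

Randomized algorithms do much better in expectation. They achieve $1+H_{k-1}$ for $k$-medians, where $H_j=1+\frac12+\dots+\frac1j$, and $O(k\log\log k)$ for $k$-means [7]. Deterministic algorithms have not kept pace. For $k$-medians, the best dimension-free guarantee we know of in deterministic polynomial time is still the $O(k)$ of IMM; see the account in [1]. We close this exponential gap.

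### 1.1 Our contributions

Table 1 summarizes the results. Our upper bounds hold against the cost of any reference centers. Starting from a deterministic constant-factor clustering algorithm, they also hold against the optimal clustering, up to that factor.

**An optimal algorithm for $k$-medians.** We find a tree whose cost is at most $1+H_{k-1}$ times the reference cost, in deterministic polynomial time (Theorem 4.1). The leading term cannot be improved, because on some data sets every tree costs $(1-o(1))\ln k$ times the optimum [7, Theorem 2]. Our proof is short and does not use the analysis of the randomized algorithm.

**A fast version.** A factor of $(1+\varepsilon)\ln k+O(1)$ is achievable deterministically with $\tilde O(kdn/\varepsilon^2)$ arithmetic operations (Theorem 4.2). The hidden factors are polylogarithmic in $n$, $k$ and the spread of the centers' coordinates.

**A better algorithm for $k$-means.** Adding a potential function to the splitting rule of IMM gives a deterministic factor of $O(k\log\log k)$ (Theorem 5.1).

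| | $k$-medians | $k$-means |
|---|---|---|
| IMM, deterministic [3] | $O(k)$ | $O(k^2)$ |
| Best earlier deterministic | $O(k)$ [3] | $O(k\log k)$ [5] |
| **This paper, deterministic** | $1+H_{k-1}$ | $O(k\log\log k)$ |
| Randomized, in expectation [7] | $1+H_{k-1}$ | $O(k\log\log k)$ |
| Lower bound for any tree | $(1-o(1))\ln k$ [7] | $\Omega(k)$ [5, 6] |

*Table 1: Dimension-free guarantees of polynomial-time algorithms. Trees achieving our factors were known to exist by [7]. What is new is finding them deterministically in polynomial time.*

### 1.2 Related work

Random cuts were introduced for this problem independently in [5, 6, 10]. Makarychev and Shan [11] proved that they give $O(\log k)$ for $k$-medians. Gupta, Pittu, Svensson and Yuan [7] proved that their exact factor is $1+H_{k-1}$.

On the deterministic side, Esfandiari, Mirrokni and Narayanan [5] obtained $O(k\log k)$ for $k$-means. Laber and Murtinho [9] obtained $O(d\log k)$ for $k$-medians, and Charikar and Hu [2] gave dimension-dependent bounds for $k$-means. The result closest to ours is reported by Kulkarni [8]: dynamic programming achieves $1+H_{k-1}$ deterministically when $k$ or $d$ is fixed. Our algorithm is polynomial in both.

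We borrow several ideas. Pessimistic estimators are due to Raghavan [12], and product estimators for positively correlated events to Srinivasan [13]. Our random weights are those of priority sampling [4]. Following one point through a fixed order of cuts is the viewpoint of [7]. The new ingredients for $k$-medians are the reverse order and the anchors and deposits of Section 4.

Our $k$-means potential makes deterministic the tradeoff between balanced and unbalanced cuts found in [7]. It uses the threshold distribution and the exclusion of close pairs from [6, 10], and the weighting of cuts by balance from [5].

## 2 Preliminaries

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$. Let $U$ be a set of $k$ distinct reference centers, with $2\le k\le n$. Write $\mu(x)$ for a center nearest to $x$ in the relevant norm. The reference cost is
$$\mathrm{cost}(U)=\sum_{x\in\mathcal X}\|x-\mu(x)\|_1 \qquad\text{or}\qquad \mathrm{cost}(U)=\sum_{x\in\mathcal X}\|x-\mu(x)\|_2^2$$
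for $k$-medians and $k$-means, respectively. We set $H_0=0$ and $s^+=\max(s,0)$.

A *gap* of a finite point set is an interval between two consecutive distinct values that the set takes in one coordinate.

### 2.1 Clustering using lists of cuts

A *cut* $(i,\theta)$ separates the points with $x_i\le\theta$ from the others. Our trees have exactly one reference center in each leaf, and $T(x)$ denotes the center in the leaf of $x$. Since $\mathrm{cost}(T)$ uses the best center for each leaf, it is at most the cost of assigning each $x$ to $T(x)$.

Suppose that a list of cuts separates every pair of centers. It defines a tree as follows: scan the list from the front, and apply each cut to every current leaf whose centers it splits.

Say that $x$ *prefers* center $a$ to center $a'$ if the first cut in the list that separates them leaves $x$ on the side of $a$. This is a lexicographic order, so it is transitive.

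**Fact 2.1.** *The point $x$ prefers $T(x)$ to every other center.*

*Proof.* Let $a\ne T(x)$. Until the first cut that separates $a$ from $T(x)$, these two centers share a leaf, and that leaf contains $x$. The cut is applied there, and $x$ stays with $T(x)$. ∎

## 3 Motivating Examples

**Minimizing mistakes is not enough.** The $O(k)$ bound for IMM is tight, as shown in [6] by an example of the following kind. Take $k-1$ private coordinates and $k$ shared coordinates. One center is the origin. For $j<k$, center $j$ has ones in private coordinate $j$ and in all shared coordinates, and zeros elsewhere. The data consist of many copies of each center, one copy of each private unit vector, and two copies of each shared unit vector. The reference cost is $3k-1$.

A private cut separates one point from its center, and a shared cut separates two. So IMM makes all $k-1$ private cuts and pays $k$ for each. Its rule does not see that one shared cut would do the work of them all.

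**The direction of derandomization matters.** Suppose that we fix a random list from the front, using conditional expectations. When a cut separates a point from its center, we must predict where the point will end up. This depends on the probability that at least one of a group of centers avoids the coming cuts. Even for centers in $\{0,1\}^d$, that is the satisfaction probability of an arbitrary monotone DNF formula.

We avoid this prediction by fixing the list from the back. The only probabilities we need concern one point and one center at a time, and each is a product.

## 4 Threshold Trees for $k$-Medians

### 4.1 Our algorithm

**Cuts and levels.** Place one cut $c$ inside each gap of $\mathcal X\cup U$, and let $z_c>0$ be the length of that gap. There are $m\le d(n+k)$ cuts. Let $B(a,b)$ be the set of cuts separating $a$ from $b$, and write $z(C)=\sum_{c\in C}z_c$. Then
$$\|a-b\|_1=z(B(a,b))\qquad\text{for all }a,b\in\mathcal X\cup U.$$

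Set $\varepsilon=1/(6m)$, and let $i_0$ be the least integer with $(1+\varepsilon)^{i_0}\ge m/\varepsilon$. The *levels* are the numbers $z_c(1+\varepsilon)^i$, over all cuts $c$ and integers $0\le i\le i_0$.

**The state.** Each cut is *live* or *retired*, and has a weight $w_c$ equal to one of the levels. We write $w(C)=\sum_{c\in C}w_c$. There are two operations on a live cut:

- *Promote* it: raise its weight to the next level.
- *Retire* it: freeze its weight and put it at the **front** of the list.

For a point $x$ and a center $a$, the *live set* $L_x(a)$ consists of the live cuts in $B(x,a)$. Centers with the same live set are separated only by retired cuts, so the current list determines which of them $x$ prefers.

Each point also has an *anchor* $a_x\in U$ and a *deposit* $\delta_x\ge0$. Its *budget* is
$$M_x=\delta_x+w(L_x(a_x)).$$

**The potential.** Let $A_x=B(x,\mu(x))$. For $a\ne\mu(x)$, let
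$$C_{x,a}=B(x,a)\setminus A_x.$$
This set is nonempty. Otherwise $B(x,a)$ would be a proper subset of $A_x$, and $a$ would be closer to $x$ than $\mu(x)$ is.

To a state we associate independent random levels $P_c$, one for each cut. If $c$ is retired, then $P_c=w_c$. If $c$ is live, then
$$\Pr[P_c\ge v]=\min(1,w_c/v)\qquad\text{for every level }v.$$
The algorithm computes with these distributions and never samples from them. Define
$$Y_{x,a}=\frac{z(C_{x,a})}{\max_{c\in C_{x,a}}P_c},\qquad R_x=\int_0^\infty\Big(1-\prod_{a\ne\mu(x)}\Pr[Y_{x,a}\le y]\Big)\,dy .$$
Thus $R_x$ is what the expected maximum of the $Y_{x,a}$ would be if they were independent. The potential is
$$\Phi=\sum_{x\in\mathcal X}M_xR_x .$$

> **Algorithm 1: Promote or Retire**
>
> 1. Start with the empty list. Make every cut live, with $w_c=z_c$. Set $a_x=\mu(x)$ and $\delta_x=0$ for all $x$.
> 2. While there is a live cut:
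>    - (a) Let $c$ be a live cut of minimum weight.
>    - (b) If $w_c$ is the top level, retire $c$. Otherwise promote or retire $c$, whichever gives the smaller $\Phi$ with anchors and deposits held fixed.
>    - (c) If $c$ was retired, *move* the anchor of every $x$ for which some live set $L_x(a)$ is a proper subset of $L_x(a_x)$. To do so, choose an inclusion-minimal such set. Among the centers with this live set, let $a_x$ be the one that $x$ prefers. Set $\delta_x=w_c$.
> 3. Return the tree defined by the list.

All ties are broken by a fixed rule.

**Time analysis.** There are $O(m^2\log m)$ levels, and hence $O(m^3\log m)$ iterations. The function
$$\Pr[Y_{x,a}>y]=\prod_{c\in C_{x,a}}\Pr\big[P_c<z(C_{x,a})/y\big]$$
is a step function of $y$ with at most one jump per level. So $R_x$ is a sum of polynomially many explicit terms, and the number of arithmetic operations is polynomial in $n,d,k$. The potential can be recomputed from the levels in each iteration, so on rational input all numbers have polynomial bit length.

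### 4.2 Approximation guarantee

**Theorem 4.1.** *For any data set $\mathcal X$ and any $k$ centers $U$, Algorithm 1 runs in deterministic polynomial time and returns a threshold tree $T$ with $k$ leaves whose $k$-medians cost satisfies*
$$\mathrm{cost}(T)\le(1+H_{k-1})\cdot\mathrm{cost}(U).$$

A small loss in the factor allows a much faster implementation, which we give in Appendix A. Let $\Delta$ be the total length of the gaps of $U$ divided by the length of the shortest one.

**Theorem 4.2.** *For every $0<\varepsilon\le1$, there is a deterministic algorithm that uses*
$$O\big(dn\log n+kdn\,\varepsilon^{-2}\log^2(2\Delta)\log k\big)$$
*arithmetic operations and returns a threshold tree $T$ with $k$ leaves whose $k$-medians cost satisfies*
$$\mathrm{cost}(T)\le\big(2+(1+\varepsilon)^3(\ln k+2)\big)\cdot\mathrm{cost}(U).$$

#### 4.2.1 Proof Overview for Theorem 4.1

The anchor is a provisional destination for $x$. It becomes the true destination once every cut has retired. An anchor moves only to a strictly smaller live set, so each move releases a live cut from the budget. The weight of that cut pays for the deposit. At the end, the deposit times $R_x$ covers the extra distance that $x$ travels.

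To control the potential, imagine promoting a cut from weight $w$ to weight $w'$ with probability $w/w'$, and retiring it otherwise. Neither $M_x$ nor $R_x$ then increases on average. Only cuts in $A_x$ can increase $M_x$, and only cuts outside $A_x$ affect $R_x$. Hence their product does not increase on average either.

#### 4.2.2 The Main Lemmas and the Proof of Theorem 4.1

**Lemma 4.3.** *At termination, every point $x$ satisfies $\|x-T(x)\|_1\le\|x-\mu(x)\|_1+M_xR_x$.*

**Lemma 4.4.** *No iteration increases $\Phi$.*

**Lemma 4.5.** *Initially, $R_x\le H_{k-1}$ for every $x$.*

*Proof of Theorem 4.1.* Initially $M_x=z(A_x)=\|x-\mu(x)\|_1$. The three lemmas, in order, give
$$\mathrm{cost}(T)\le\mathrm{cost}(U)+\Phi_{\rm final}\le\mathrm{cost}(U)+\Phi_{\rm initial}\le(1+H_{k-1})\,\mathrm{cost}(U).\qquad∎$$

#### 4.2.3 Proof of Lemma 4.3

**Claim 4.6.** *Initially and after each iteration, the following hold for every $x$.*

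1. *$L_x(a_x)\subseteq A_x$.*
2. *No live set $L_x(a)$ is a proper subset of $L_x(a_x)$.*
3. *The point $x$ prefers $a_x$ to every other center with the same live set.*

*Proof.* Initially (1) is immediate, and (2) holds because $\mu(x)$ is a nearest center. Property (3) is vacuous, since distinct centers have distinct sets $B(x,a)$.

Promotions affect none of the three properties. The set $L_x(a_x)$ only shrinks, so (1) always holds. Step (c) enforces (2), and it enforces (3) whenever the anchor moves.

It remains to check (3) when $c$ retires and the anchor stays. Let $a\ne a_x$ have the same live set as $a_x$ after the retirement. Before it, the two sets could differ only in $c$, and by (2) the set of $a$ was not the smaller one. There are two cases.

- The sets were equal. Then $c$ does not separate $a$ from $a_x$, and $x$ still prefers $a_x$.
- We had $c\in L_x(a)\setminus L_x(a_x)$. Then $c$ separates $a$ from both $x$ and $a_x$. It is now first in the list, so $x$ prefers $a_x$. ∎

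At termination all live sets are empty. By (3) and Fact 2.1, the final anchor is $a=T(x)$. The lemma is immediate if $a=\mu(x)$, so assume otherwise and consider the last move of the anchor.

Just after that move, (1) shows that every cut of $C_{x,a}$ is retired. The minimum live weight never decreases, so cuts retire in nondecreasing order of weight. The deposit was set to the weight of the latest retired cut, and it does not change again. Therefore, at termination,
$$\max_{c\in C_{x,a}}w_c\le\delta_x=M_x .$$
At that point every $P_c$ equals $w_c$, so $R_x=\max_{a'\neq\mu(x)}Y_{x,a'}$. It follows that
$$\|x-a\|_1-\|x-\mu(x)\|_1\le z(C_{x,a})=Y_{x,a}\cdot\max_{c\in C_{x,a}}w_c\le R_xM_x.\qquad∎$$

#### 4.2.4 Proof of Lemma 4.4

We start with step (c). A move removes at least one live cut from $L_x(a_x)$, and that cut has weight at least $w_c$. The deposit increases by at most $w_c$. So $M_x$ does not increase, and $R_x$ is unchanged.

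Now consider step (b). If $w_c$ is the top level, then $P_c=w_c$ already. Retiring $c$ changes no $R_x$ and increases no $M_x$.

Otherwise let $w=w_c$, and let $w'$ be the next level. Consider the experiment that promotes $c$ with probability $w/w'$ and retires it otherwise. We show that for each $x$, the expected new value of $M_xR_x$ is at most its old value. Summing over $x$ then shows that the better of the two options does not increase $\Phi$.

**Case 1: $c\in A_x$.** The cut lies in no $C_{x,a}$, so $R_x$ is unchanged. If $c\notin L_x(a_x)$, then $M_x$ is unchanged too. If $c\in L_x(a_x)$, then its contribution to $M_x$ changes from $w$ to either $w'$ or $0$, with mean $(w/w')\,w'=w$.

**Case 2: $c\notin A_x$.** By Claim 4.6(1), $M_x$ is unchanged. The old distribution of $P_c$ is the mixture of its two possible new distributions. Indeed, for a level $v\ge w'$ we have $(w/w')(w'/v)=w/v$, and for a level $v\le w$ the event $P_c\ge v$ is certain under all three distributions.

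Fix $y$, and let $f_a$ be the new value of $\Pr[Y_{x,a}\le y]$, viewed as a function of the outcome of the experiment. By the mixture property, the old value is $\mathbb E f_a$. Since $Y_{x,a}$ is nonincreasing in $P_c$, each $f_a$ is at least as large after promotion as after retirement.

Two functions on a two-point space that are ordered in the same way have nonnegative covariance. Products of the $f_a$ are also ordered in this way, because the $f_a$ are nonnegative. By induction,
$$\mathbb E\prod_a f_a\ \ge\ \prod_a\mathbb E f_a .$$
Integrating over $y$ shows that the expected new value of $R_x$ is at most the old one. ∎

#### 4.2.5 Proof of Lemma 4.5

In the initial state, we may realize $P_c$ as the largest level not exceeding $z_c/\xi_c$, where the $\xi_c$ are independent and uniform on $(0,1]$. Fix $C=C_{x,a}$, and put
$$b=z(C),\qquad z_*=\max_{c\in C}z_c,\qquad W=\max_{c\in C}z_c/\xi_c .$$
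We have $W\ge z_*$. The levels $z_*(1+\varepsilon)^i$ reach at least $z_*m/\varepsilon\ge b/\varepsilon$. Hence $\max_{c\in C}P_c\ge\min\{W/(1+\varepsilon),\,b/\varepsilon\}$, which gives
$$Y_{x,a}\le(1+\varepsilon)\,\frac bW+\varepsilon .$$

Apply the AM–GM inequality, padding the product with ones so that it has $m$ factors. For $y\ge0$ we get
$$\Pr[b/W>y]=\prod_{c\in C}\Big(1-\frac{z_cy}{b}\Big)^+\le\Big(\big(1-\tfrac ym\big)^+\Big)^m .$$
The right side equals $\Pr[g(E)>y]$, where $E$ is a standard exponential variable and $g(s)=m(1-e^{-s/m})$. So each $Y_{x,a}$ is stochastically dominated by $(1+\varepsilon)g(E)+\varepsilon$.

The maximum of $k-1$ independent standard exponentials has mean $H:=H_{k-1}\ge1$. Since $g$ is increasing and concave, Jensen's inequality gives $R_x\le(1+\varepsilon)g(H)+\varepsilon$. The inequality $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$ yields
$$g(H)\le\frac{H}{1+H/(2m)}\le\frac H{1+3\varepsilon}.$$
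As $3\varepsilon\le1$, we conclude that
$$R_x\le H\Big(\frac{1+\varepsilon}{1+3\varepsilon}+\varepsilon\Big)=H\cdot\frac{1+2\varepsilon+3\varepsilon^2}{1+3\varepsilon}\le H.\qquad∎$$

## 5 Threshold Trees for $k$-Means

For $k$-means we build the tree from the root, as IMM does. A *mistake* is a point that a cut separates from its center for the first time. We charge each cut for its mistakes and credit it for its progress in separating the centers. In this section all norms are Euclidean, and cuts range over all pairs $(i,\theta)$.

### 5.1 Our algorithm

Set
$$r=\lceil\log_2(25k^2)\rceil,\qquad q=k/r^2,\qquad \lambda=\sum_{q<j\le k}\frac1j\le1+2\ln r,$$
where the sum is over integers $j$.

Let $K\subseteq U$. For an integer $s$, let $N_s(K)$ count the pairs in $K$ at squared distance at least $2^s$. For a cut $c$ that splits $K$, let $\rho(K,c)$ be the least squared distance between two centers of $K$ that $c$ separates. With $s_0=\lfloor\log_2\rho(K,c)\rfloor$, define
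$$\varphi(K,c)=\lambda|K|+q\sum_{s=s_0}^{s_0+r}H_{N_s(K)} .$$
If $c$ does not split $K$, set $\varphi(K,c)=\lambda|K|$. For a point $x$ with center $\mu=\mu(x)$, define
$$\Psi_x(K)=64\sum_{i=1}^d\int_{\min(x_i,\mu_i)}^{\max(x_i,\mu_i)}|\theta-\mu_i|\;\varphi\big(K,(i,\theta)\big)\,d\theta .$$

> **Algorithm 2.** At a node with centers $K$ and points $\mathcal X'$, starting from $U$ and $\mathcal X$:
>
> 1. If $|K|=1$, return a leaf.
> 2. Let $D$ be the largest squared distance in $K$. For a cut $c$ that splits $K$, let $t(c)$ be its number of mistakes in $\mathcal X'$, and let $K_c(x)$ be the part of $K$ on the side of $\mu(x)$.
> 3. Choose such a cut minimizing $D\,t(c)+\sum_{x\in\mathcal X'}\Psi_x(K_c(x))$.
> 4. Discard the mistakes and recurse on both sides.

**Time analysis.** There are $k-1$ internal nodes, each with $O(d(n+k))$ inequivalent cuts. The function $\varphi(K,\cdot)$ is constant on each gap of $K$, so $\Psi_x(K)$ is a sum of $O(dk)$ explicit terms. The running time is therefore polynomial.

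### 5.2 Approximation guarantee

**Theorem 5.1.** *For any data set $\mathcal X$ and any $k$ centers $U$, Algorithm 2 runs in deterministic polynomial time and returns a threshold tree $T$ with $k$ leaves whose $k$-means cost satisfies*
$$\mathrm{cost}(T)\le\big(2+64(\lambda+2)k\big)\cdot\mathrm{cost}(U)=O(k\log\log k)\cdot\mathrm{cost}(U).$$

#### 5.2.1 The Main Lemma and the Proof of Theorem 5.1

**Lemma 5.2.** *At every internal node, the minimum in step 3 is at most $\sum_{x\in\mathcal X'}\Psi_x(K)$.*

*Proof of Theorem 5.1.* We have $H_{k^2}\le1+2\ln k\le r$. Hence $\varphi\le\lambda k+q(r+1)r\le(\lambda+2)k$, and
$$\Psi_x(U)\le32(\lambda+2)k\,\|x-\mu(x)\|^2 .$$
Let $D_u$ and $t_u$ be the value of $D$ and the number of mistakes at node $u$. All potentials are nonnegative, so summing Lemma 5.2 over the tree gives $\sum_uD_ut_u\le\sum_x\Psi_x(U)$.

If $x$ is a mistake at $u$, then both $\mu(x)$ and $T(x)$ reach $u$. So, as in [3],
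$$\|x-T(x)\|^2\le2\|x-\mu(x)\|^2+2D_u .$$
Every other point has $T(x)=\mu(x)$. Thus $\mathrm{cost}(T)\le2\,\mathrm{cost}(U)+2\sum_uD_ut_u$, and the theorem follows. ∎

#### 5.2.2 Proof of Lemma 5.2

We average over a measure on cuts. Call a gap of $K$, and the cuts inside it, *admissible* if these cuts have $\rho(K,c)\ge D/(25k^2)$. Let $\nu$ be the measure on admissible cuts whose density at $(i,\theta)$ is the distance from $\theta$ to the nearer end of its gap. An admissible gap $I$ of length $g_I$ has measure $g_I^2/4$.

Write $m_I$, or $m_c$ for a cut $c$ in $I$, for the number of centers of $K$ on the smaller side of $I$. Let $s_*=\lfloor\log_2D\rfloor$. Call a pair in $K$ *far* if its squared distance is at least $2^{s_*}$, which exceeds $D/2$. There is at least one far pair.

**Claim 5.3.** *Every far pair $a,b$ satisfies*
$$\lambda\int m_c\,d\nu(c)+q\cdot\nu\{c:\ c\text{ separates }a\text{ from }b\}\ \ge\ D/64 .$$

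*Proof.* Join two centers of $K$ if their distance is less than $\sqrt D/(5k)$, and take a spanning forest of this graph. Every inadmissible gap separates the ends of an edge, and hence the ends of a forest edge. The forest has fewer than $k$ edges. By the triangle inequality, the vector recording the total inadmissible length in each coordinate has norm at most $\sqrt D/5$.

Let $v_i$ be the total length of the admissible gaps between $a_i$ and $b_i$. Then
$$\|v\|\ge\sqrt{D/2}-\sqrt D/5\ge\sqrt D/2 .$$

In one coordinate, each value of $m_I$ occurs at most twice. So at most $2q$ gaps have $m_I\le q$, and the sum of $1/m_I$ over the other gaps is at most $2\lambda$. Split $v_i$ into these two parts and apply Cauchy–Schwarz to each. With sums over the admissible gaps between $a_i$ and $b_i$,
$$v_i^2\le2\Big(\sum_{m_I>q}g_I\Big)^2+2\Big(\sum_{m_I\le q}g_I\Big)^2\le4\lambda\sum_I m_Ig_I^2+4q\sum_I g_I^2 .$$
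Now sum over $i$, and use $g_I^2=4\nu(I)$ and $\|v\|^2\ge D/4$. ∎

In particular, $\nu$ is not the zero measure.

Let $c'$ split $K$, and let $s_0=\lfloor\log_2\rho(K,c')\rfloor$. If $c'$ also splits a subset $K'\subseteq K$, then $\rho(K',c')\ge\rho(K,c')$. Since $N_s(K')$ is nonincreasing in $s$,
$$\varphi(K',c')\le\lambda|K'|+q\sum_{s=s_0}^{s_0+r}H_{N_s(K')}. \tag{1}$$
The same bound is immediate if $c'$ does not split $K'$. It follows that $\varphi(K',c')\le\varphi(K,c')$, and this also holds when $c'$ does not split $K$.

Suppose now that $c'$ is admissible. Then $D/(25k^2)\le\rho(K,c')\le D$, so $s_0\le s_*\le s_0+r$. Let $f(c)$ be the fraction of far pairs that a cut $c$ separates. We use (1) together with the inequality $H_N-H_{N'}\ge(N-N')/N$ for $N'\le N$, applied at $s=s_*$. This gives
$$\varphi(K,c')-\varphi(K_c(x),c')\ge\lambda m_c+qf(c).$$
Averaging Claim 5.3 over the far pairs shows that the right side has $\nu$-integral at least $D/64$.

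Fix $x\in\mathcal X'$, with center $\mu\in K$. No gap of $K$ contains the corresponding coordinate of $\mu$ in its interior. So the density of $\nu$ at $(i,\theta)$ is at most $|\theta-\mu_i|$. Integrate the bound just proved over the admissible cuts $c'$ that separate $x$ from $\mu$. The remaining cuts contribute a nonnegative amount, so
$$\int\big(\Psi_x(K)-\Psi_x(K_c(x))\big)\,d\nu(c)\ \ge\ D\cdot\nu\{c':\ c'\text{ separates }x\text{ from }\mu\}.$$
Summed over $x\in\mathcal X'$, the right side is $D\int t(c)\,d\nu(c)$. Hence some admissible cut $c$ satisfies
$$D\,t(c)\le\sum_{x\in\mathcal X'}\big(\Psi_x(K)-\Psi_x(K_c(x))\big).\qquad∎$$

## 6 Conclusion

The factors $O(k)$ and $O(k^2)$ of IMM can be replaced by $1+H_{k-1}$ and $O(k\log\log k)$ while keeping the algorithm deterministic and polynomial. For $k$-medians this is optimal up to lower-order terms, and nearly the same factor is available at nearly the speed of IMM.

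Our $k$-means guarantee does not reach the $\Omega(k)$ lower bound. Algorithm 2 charges every mistake the full squared diameter of its node. It would be interesting to know whether the reverse construction, which tracks where a point ends up, can improve on this. Another question is whether the dependence on $\Delta$ in Theorem 4.2 can be removed.

## Appendix A: Efficient Implementation for $k$-Medians

We prove Theorem 4.2 by making four changes to Algorithm 1. Here $\varepsilon$ is the parameter of that theorem. Put $Q=\varepsilon^{-1}\log_2(2\Delta)$ and $p=\lceil1/\varepsilon\rceil$.

### A.1 The modified algorithm

**Fewer cuts.** Use one cut for each gap of $U$, with $z_c$ the length of the gap. Within the gap, choose the threshold that separates the fewest points from their centers. The minimum is at most the average over the gap, so
$$\sum_xz(A_x)\le\mathrm{cost}(U). \tag{2}$$
The identity $\|a-b\|_1=z(B(a,b))$ still holds for centers. Since $B(\mu(x),a)\subseteq A_x\cup C_{x,a}$, the triangle inequality gives
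$$\|x-a\|_1\le\|x-\mu(x)\|_1+z(A_x)+z(C_{x,a}). \tag{3}$$
The set $C_{x,a}$ may now be empty, and we put $C_{x,\mu(x)}=\emptyset$.

**Fewer levels.** Let $z_{\min}=\min_c z_c$. Use the levels $z_{\min}(1+\varepsilon)^i$ for $i\ge0$, stopping at the first that is at least $\sum_cz_c$. There are $O(Q)$ of them. The initial weight of $c$ is $z_c$ rounded up to a level.

**A linear estimator.** With $y_0=(1+\varepsilon)\lceil\ln k\rceil$, redefine
$$R_x=y_0+\sum_{a:\,C_{x,a}\ne\emptyset}\mathbb E\,(Y_{x,a}-y_0)^+ .$$

**Delayed anchors.** While more than $p$ cuts of $A_x$ are live, the point $x$ has no anchor, and its budget is $M_x=(1+\varepsilon)\,w(L_x(\mu(x)))$.

As soon as at most $p$ are live, create the anchor. Choose an inclusion-minimal live set contained in $A_x$, and take the preferred center with that live set. If this happens at the start, set $\delta_x=0$. If it happens when $c$ retires, set $\delta_x=w_c$. From then on, use the budget and the moves of Algorithm 1.

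### A.2 The cost

Suppose that an anchor is created when $c$ retires. Then exactly $p$ cuts of $A_x$ are live, each of weight at least $w_c$. So $\delta_x\le\varepsilon\,w(L_x(\mu(x)))$, and creating the anchor does not increase $M_x$.

The rest of the proof of Lemma 4.4 carries over. In Case 1, the expected budget is also unchanged when there is no anchor. In Case 2, the mixture property and linearity show that the expected value of $R_x$ is unchanged. Thus $\Phi$ never increases.

Claim 4.6 holds from the creation of the anchor onward, so the final anchor is $a=T(x)$. If $C_{x,a}$ is nonempty, then $a$ became the anchor at a retirement. As in Lemma 4.3, every cut of $C_{x,a}$ then has final weight at most $\delta_x$. At termination $R_x\ge Y_{x,a}$. In all cases, therefore, $z(C_{x,a})\le M_xR_x$. By (2) and (3),
$$\mathrm{cost}(T)\le2\,\mathrm{cost}(U)+\Phi_{\rm initial}.$$

It remains to bound the initial potential. Let $b=z(C_{x,a})>0$ and $y\ge1$, and let $v$ be the smallest level that is at least $b/y$. Such a level exists because $b\le\sum_cz_c$. If $v$ is the bottom level, then $\Pr[Y_{x,a}>y]=0$. Otherwise $v<(1+\varepsilon)b/y$, and
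$$\Pr[Y_{x,a}>y]=\prod_{c\in C_{x,a}}(1-w_c/v)^+\le e^{-b/v}\le e^{-y/(1+\varepsilon)} .$$
Integrating from $y_0$ and summing over $a$ gives
$$R_x\le y_0+(1+\varepsilon)\le(1+\varepsilon)(\ln k+2).$$
Initially $M_x\le(1+\varepsilon)^2z(A_x)$. By (2), $\Phi_{\rm initial}\le(1+\varepsilon)^3(\ln k+2)\,\mathrm{cost}(U)$, as required.

### A.3 The running time

Finding the nearest centers and the thresholds takes $O(kdn+dn\log n)$ operations. Building the tree from the final list takes $O(dk^2)$.

Process the cuts level by level, and within each level coordinate by coordinate. Call the work on one level and one coordinate a *pass*. There are $O(dQ)$ passes, each with fewer than $k$ decisions. We bound the work for one point $x$.

**Updating the estimator.** The quantity $R_x$ is an affine combination, with fixed coefficients, of the $O(kQ)$ products
$$\prod_{c\in C_{x,a}}\Pr[P_c<v],$$
indexed by centers $a$ and levels $v$. During a pass on coordinate $i$, the factors from other coordinates are fixed. We obtain them from prefix and suffix products over the coordinates, at a cost of $O(kdQ)$ per level.

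In coordinate $i$, list the cuts outward from the interval between $x_i$ and $\mu(x)_i$, in one sequence to the left and one to the right. The cuts of $C_{x,a}$ in this coordinate form an initial segment of one of these sequences. So for each $v$, the part of $R_x$ that varies during the pass is a sum of two expressions
$$f_1\big(\alpha_1+f_2(\alpha_2+\cdots)\big),$$
where the $f_j$ are the probabilities $\Pr[P_c<v]$ along a sequence and the $\alpha_j$ are fixed. Each expression is a composition of fewer than $k$ affine maps. A balanced tree of these maps supports a change to one $f_j$ in $O(\log k)$ operations.

With the anchor held fixed, the effect of a decision on $M_x$ takes $O(1)$ operations to evaluate. Comparing the two options throughout a pass therefore costs $O(kQ\log k)$.

**Updating the anchor.** The algorithm needs only the set $L_x(a_x)$ and the deposit. The identity of the anchor is used only in the analysis.

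Call $a$ *available* if $C_{x,a}$ has no live cut. Only available centers can become anchors. During a pass, whether $C_{x,a}$ has a live cut in another coordinate is fixed, and is obtained in the same way as the products above. A pointer to the first live cut of each of the two sequences then finds all newly available centers, in $O(k)$ operations per pass.

Once the anchor exists, the live set of an available center is a subset of at most $p$ known cuts. To find a minimal live set, scan the available centers once, replacing the current set whenever a proper subset appears. A full scan is needed when the anchor is created, and after each of the at most $p$ later retirements in $A_x$. At other times only newly available centers are scanned. The total cost is $O(kp^2)=O(kQ^2)$.

Altogether each point costs $O(kdQ^2\log k)$ operations. This completes the proof of Theorem 4.2. ∎
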